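# FINITE STATE DYNAMIC PROGRAMMING WITH TOTAL COSTS OF BOTH SIGNS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider undiscounted infinite horizon problems with finitely many states and actions, randomized policies, and an additive or exponential cost functional. The cost of a policy is the upper limit of its finite horizon costs, and nothing is assumed about signs or termination. Bellman's equation and the Dynamic Programming algorithm can both fail in this setting. We show that the optimal value is the maximum, over periodic weightings of the horizon, of the limit of a modified Dynamic Programming algorithm. An optimal policy exists for each initial state, and linear programming yields the optimal value in exponential time. We also prove that comparing this value with a given number is EXPTIME-complete, even for deterministic systems, so no polynomial algorithm exists. The first result extends to compact action sets if the optimal value function is finite and Bellman's equation has a subsolution.

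## 1. Introduction

The theory of Dynamic Programming (D.P.) over an infinite horizon centers on a mapping $T$, which performs one step of backward induction. One would like the optimal value function to be a fixed point of $T$, and to be the limit of its iterates. Bertsekas [1] derived both properties from monotonicity, continuity and compactness, provided that the costs of every policy increase with the horizon. He closed by naming this proviso as one of two limitations of his theory.

To see what happens without it, consider a finite controlled Markov chain with transition probabilities $p(x,a,z)$ and cost

(1) $\quad f_\pi(x)=\limsup_{k\to\infty}E\{\sum_{i=0}^{k-1}h(x_i,a_i)\mid x_0=x\}.$

Let $f^*=\inf_\pi f_\pi$, and let

(2) $\quad T(f)(x)=\min_a\{h(x,a)+\sum_z p(x,a,z)f(z)\}.$

If $h$ has one sign, then

(3) $\quad f^*=T(f^*),\qquad f^*=\lim_{k\to\infty}T^k(0).$

If $h$ takes both signs, neither equation need hold. The first part of the following example is adapted from [4].

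**Example:** There are five states.

- From 0 the system moves to 1 or 3, each with probability $1/2$, at no cost.
- It moves from 1 to 2 at cost $1$, and from 2 to 1 at cost $-1$.
- At 3 one may stay at no cost, or move to 4 at cost $-1$. From 4 the system returns to 3 at cost $1$.

The $k$-stage costs from 1 alternate between 1 and 0, so $f^*(1)=1$. The $k$-stage cost from 3 is $-P(x_k=4)$, and two consecutive probabilities of this kind add up to at most 1. Moving with probability $1/2$ at first, and always thereafter, gives $f^*(3)=-1/2$. From 0, two consecutive costs have a nonnegative sum, and always moving makes the two oscillations cancel. Thus

$$f^*(0)=0,\qquad T(f^*)(0)=1/4,\qquad T^k(0)(3)=-1\neq f^*(3)\quad\forall k\ge1.$$

The best behavior at state 3 depends here on the phase of a cycle that cannot be reached from 3. The purpose of this paper is to solve the finite problem in the presence of such couplings. We find equations that replace (3), prove that optimal policies exist, and determine the computational complexity.

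## 2. A Class of Affine Monotone Mappings

Let $X$ have $n$ elements, and let $A(x)$ be a nonempty finite set of actions for each $x\in X$. A control $u$ at $x$ is a probability vector on $A(x)$. Given weights $p(x,a,z)\ge0$ and real costs $h(x,a)$, define

(4) $\quad H(x,u,f)=\sum_a u(a)\,[\,h(x,a)+\sum_z p(x,a,z)f(z)\,].$

As in [1], put $T_\mu(f)(x)=H[x,\mu(x),f]$ and $T(f)(x)=\min_uH(x,u,f)$. Then $T$ is given by (2). We fix a real valued initial function $f_0$ and consider two models.

**Model A (Additive Cost Functional).** Here $\sum_zp(x,a,z)=1$, while $h$ and $f_0$ are arbitrary. Discount factors in $[0,1]$ that depend on state and action are included by adding an absorbing state.

**Model B (Multiplicative Cost Functional, see [5]).** Here the weights are arbitrary nonnegative numbers, $h\ge0$ and $f_0>0$. For the exponential functional $E\{\exp\sum_i c(x_i,a_i,x_{i+1})\}$, with $c$ of any sign, take $h=0$ and $f_0=1$, and let $p$ be the transition probability multiplied by $e^c$.

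For a nonnegative function $y$ of the pairs $(x,a)$ we write

$$\bar y(x)=\sum_ay(x,a),\qquad (yP)(z)=\sum_{x,a}y(x,a)p(x,a,z).$$

We denote inner products by $\langle\cdot,\cdot\rangle$ and the unit vector at $x$ by $e_x$. The symbol $[t=0]$ equals 1 if $t=0$, and 0 otherwise.

## 3. A Class of Optimization Problems

For a policy $\pi=\{\mu_0,\mu_1,\ldots\}$ and an initial state $x_0$, let

(5) $\quad J_k=(T_{\mu_0}\cdots T_{\mu_{k-1}})(f_0)(x_0),\qquad f_\pi(x_0)=\limsup_kJ_k,\qquad f^*=\inf_\pi f_\pi.$

The assumption of [1] that we drop is

(6) $\quad f_0(x)\le H(x,u,f_0)\quad\forall x,u.$

A *flow* from $x_0$ is a sequence $y_k\ge0$ with $\bar y_0=e_{x_0}$ and $\bar y_{k+1}=y_kP$. Every policy generates a flow, and

$$J_k=\sum_{i<k}\langle y_i,h\rangle+\langle\bar y_k,f_0\rangle.$$

Conversely, a flow is generated by the policy $\mu_k(x)(a)=y_k(x,a)/\bar y_k(x)$, defined arbitrarily where $\bar y_k(x)=0$. Policies with memory also generate flows, so allowing them does not change $f^*$ [9]. Since flows can be added, we may construct one by dividing its mass into parts and giving a rule for each part.

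We now modify the D.P. algorithm. Let

$$L=\operatorname{lcm}(1,\ldots,n),$$

and take the period $D$ equal to $L$ unless stated otherwise. Let $\lambda=(\lambda_0,\ldots,\lambda_{D-1})$ be a probability vector, with indices read modulo $D$. For $0<\epsilon<1$, iterate simultaneously

(7) $\quad F_t\ \leftarrow\ \epsilon\lambda_tf_0+(1-\epsilon\lambda_t)\,T(F_{t+1}),\qquad t=0,\ldots,D-1,$

starting from zero. This is the ordinary D.P. algorithm for a problem that is stopped at time $k$ with conditional probability $\epsilon\lambda_k$. We will see that $F_0$ converges to a function $F^{\lambda,\epsilon}$, which may take the value $+\infty$ in Model B. Define, whenever the limit exists,

(8) $\quad f^\lambda=\lim_{\epsilon\downarrow0}F^{\lambda,\epsilon}.$

The theory under (6), or under the reverse inequality, is developed in [1], [2]. Later work weakens these hypotheses. It either imposes other conditions that make $f^*$ a fixed point of $T$, or optimizes only over terminating or contractive policies [3]–[6].

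Another approach replaces the upper limit by an Abel or Cesàro mean [7], [8]. This corresponds to uniform $\lambda$ and changes the problem: it assigns the value $1/2$ to state 1 of the Example. For means given by general finitely additive weights on the stages, optimal policies need not exist [13]. For problem (5) itself we know of no earlier general algorithm or existence theorem.

## 4. Main Results

The first proposition replaces both equations in (3).

**Proposition 1:** In either model, the limit (8) exists in $[-\infty,\infty]$ for every $\lambda$, and

(9) $\quad f^*(x)=\max_\lambda f^\lambda(x)\quad\forall x\in X.$

If $f^*$ is real valued, then

(10) $\quad f^\lambda=T(f^{\lambda'}),\qquad\text{where }\lambda'_t=\lambda_{t+1}.$

In that case $f^*$ is the pointwise maximum of at most $n$ fixed points of $T^D$, and $f^*\le T(f^*)$.

Thus Bellman's equation holds for each weighting of the horizon, and $f^*$ can violate it only because the worst weighting depends on the state. In the Example, the maximum at state 1 requires all the weight on odd horizons. At state 3 it requires equal weight on odd and even horizons.

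To compute (9) we normalize the costs. In Model A we use a standard result on average cost [10], [11, Ch. 9]. There is a stationary policy whose average cost $g(x)$ is minimal for every $x$, and whose $k$-stage cost is $kg(x)+O(1)$. There is also a function $v$ such that

(11) $\quad \delta(x,a):=\sum_zp(x,a,z)g(z)-g(x)\ge0,$

(12) $\quad s(x,a):=h(x,a)+\sum_zp(x,a,z)v(z)-g(x)-v(x)\ge0.$

For rational data, $g$ and $v$ are obtained in polynomial time by linear programming. Adding a constant to $v$, we arrange that $\phi:=f_0-v>0$.

In Model B put $g=v=0$, $\delta=0$, $s=h$ and $\phi=f_0$. In either model, call a pair $(x,a)$ *free* if $s(x,a)=\delta(x,a)=0$.

Consider the following constraints on nonnegative functions $\eta_t,\rho_t$ of the pairs, with $t$ read modulo $D$:

(13) $\quad \bar\rho_t=\rho_{t-1}P,\qquad\langle\rho_t,s+\delta\rangle=0,$

(14) $\quad \bar\eta_t+[t=0]\,\bar\rho_0=\eta_{t-1}P+[t=0]\,e_{x_0},\qquad\langle\eta_t,\delta\rangle=0.$

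Here $\rho$ describes a periodic regime and $\eta$ the passage to it. Put

(15) $\quad c_t=v(x_0)+\sum_{i=0}^{D-1}\langle\eta_i,s\rangle+\langle\bar\rho_t,\phi\rangle.$

The constraints are a periodic version of those used for average cost by Hordijk and Kallenberg [10].

**Proposition 2:** In either model, there is an optimal policy for each $x_0$. If $g(x_0)\ne0$, then $f^*(x_0)$ is infinite and has the sign of $g(x_0)$. If $g(x_0)=0$, then

(16) $\quad f^*(x_0)=\min\{\max_tc_t\mid(13),(14)\},$

where the minimum is $+\infty$ if the constraints are infeasible. For rational data, $f^*(x_0)$ is therefore rational or infinite, and can be computed in time polynomial in $D$ and the length of the input.

In Model A a smaller period often suffices. An *end component* is a nonempty set of free pairs whose transitions stay within its set of states and connect that set strongly. The maximal end components have disjoint sets of states and can be found in polynomial time [14]. Choosing actions uniformly within one of them gives an irreducible Markov chain. Let $D_0$ be the least common multiple of the periods of these chains. Such periods were used by Schweitzer and Federgruen [12] to describe the oscillation of $T^k(f_0)$.

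**Proposition 3:** In Model A, Propositions 1 and 2 hold with $D=D_0$. In particular, if $D_0=1$, then $f^*$ is computable in polynomial time for rational data, and $f^*=T(f^*)$ whenever $f^*$ is real valued.

The next proposition is a counterpart of the compactness result [1, Prop. 10]. Inequality (6) is needed only for some function, which may be unrelated to $f_0$. In Model B the zero function serves.

**Proposition 4:** Let $X$ be finite, let each $A(x)$ be a compact metric space, let $h$ and $p$ be continuous in $a$, and let controls be finitely supported distributions. In Model A assume that $v\le T(v)$ for some real valued $v$. If $f^*$ is real valued, then the conclusions of Proposition 1 hold in either model with $D=L$.

Returning to finite action sets, we show that exponential time cannot be avoided.

**Proposition 5:** For rational data and a rational number $r$, deciding whether $f^*(x_0)\le r$ is EXPTIME-complete in either model. In Model A this remains true when $f_0=0$, $r=0$, and every action has a single successor. In Model B it remains true when $h=0$, $f_0=1$ and $r=1$.

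Since P $\ne$ EXPTIME, the absence of a polynomial algorithm is unconditional. By contrast, discounted and average cost problems are solvable in polynomial time [15]. Balaji et al. [16] proved EXPTIME-completeness for finite horizon problems whose horizon is written in binary. Here the input contains no horizon.

These results remove assumption (6) only for finite state spaces and affine mappings. They do not cover the minimax mapping of [1], or the maximization of the upper limit. The use of randomized controls is also essential: with nonrandomized controls, the optimal value at state 3 of the Example is 0.

## 5. Proofs

Substituting (11) and (12) and telescoping, we obtain for every flow, in either model,

(17) $\quad J_k=kg(x_0)+v(x_0)+\sum_{i<k}\langle y_i,\,s+(k-1-i)\delta\rangle+\langle\bar y_k,\phi\rangle.$

Put

$$\Lambda_k=\prod_{i<k}(1-\epsilon\lambda_i),\qquad\theta_k=\epsilon\lambda_k\Lambda_k.$$

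Then $\sum_k\theta_k=1$ and $\sum_{k>i}\theta_k=\Lambda_{i+1}$. As $\epsilon\downarrow0$, each $\theta_k$ tends to zero, and

$$\sum_j\theta_{jD+t}=\frac{\epsilon\lambda_t\Lambda_t}{1-\Lambda_D}\to\lambda_t\qquad(0\le t<D).$$

Hence, for every bounded sequence $J_k$,

(18) $\quad \limsup_{\epsilon\downarrow0}\sum_k\theta_kJ_k\le\sum_t\lambda_t\limsup_jJ_{jD+t}.$

**Lemma 1:** The iteration (7) converges, and $F^{\lambda,\epsilon}(x_0)=\inf\sum_k\theta_kJ_k$, the infimum being over flows from $x_0$.

*Proof.* By backward induction, the $N$th iterate of $F_0(x_0)$ is the minimum over flows of

$$\sum_{k<N}\big[\theta_k\langle\bar y_k,f_0\rangle+\Lambda_{k+1}\langle y_k,h\rangle\big],$$

and a nonrandomized policy attains it. As $N\to\infty$, these sums tend to $\sum_k\theta_kJ_k$. In Model A the convergence is uniform over flows, since $\Lambda_k$ decays geometrically. In Model B the sums increase with $N$ and are continuous on the compact product space of nonrandomized policies. In either case the minima converge to the infimum of the limit. The other components of (7) correspond to shifts of $\lambda$. Q.E.D.

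When $g(x_0)=0$, let $V(\lambda)$ be the minimum of $\sum_t\lambda_tc_t$ subject to (13) and (14), or $+\infty$ if these are infeasible.

**Lemma 2:** If $g(x_0)=0$, then $\liminf_{\epsilon\downarrow0}F^{\lambda,\epsilon}(x_0)\ge V(\lambda)$.

*Proof.* We may assume that the lower limit is finite. Choose a sequence $\epsilon\downarrow0$, and flows $y^\epsilon$, along which $\sum_k\theta_kJ_k$ converges to it. Define

$$m_t=\sum_{k\equiv t}\Lambda_ky^\epsilon_k,\qquad\eta^\epsilon_t=(1-\epsilon\lambda_t)m_t,\qquad\rho^\epsilon_t=\epsilon m_t,$$

where congruence is modulo $D$. The flow equations give

(19) $\quad \bar m_t=\bar\eta^\epsilon_t+\lambda_t\bar\rho^\epsilon_t=\eta^\epsilon_{t-1}P+[t=0]\,e_{x_0}.$

We have

$$\sum_{k>i}\theta_k(k-1-i)=\sum_{l\ge i+2}\Lambda_l\ge\Lambda_{i+1}\frac{1-\epsilon}{\epsilon}.$$

So (17) yields

(20) $\quad \sum_k\theta_kJ_k\ \ge\ v(x_0)+\sum_t\Big[\langle\eta^\epsilon_t,s\rangle+\frac{1-\epsilon}{\epsilon}\langle\eta^\epsilon_t,\delta\rangle+\lambda_t\langle\bar\rho^\epsilon_t,\phi\rangle\Big].$

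The terms in brackets are nonnegative, and therefore bounded. Since $\phi>0$, the vector $\rho^\epsilon_t$ is bounded whenever $\lambda_t>0$. Multiplying (19) by $\epsilon$ gives

$$\bar\rho^\epsilon_t=(1-\epsilon\lambda_{t-1})\rho^\epsilon_{t-1}P+\epsilon\,[t=0]\,e_{x_0},$$

so the bound propagates to every $t$.

Pass to a subsequence along which $\rho^\epsilon\to\rho$ and $\sum_t\langle\eta^\epsilon_t,s\rangle$ converges. The last identity and (20) show that $\rho$ satisfies (13). Also $\langle\eta^\epsilon_t,\delta\rangle\to0$.

The $\eta^\epsilon$ may be unbounded. However, the image of the nonnegative orthant under the linear map

$$\eta\mapsto\Big((\bar\eta_t-\eta_{t-1}P)_t,\ \sum_t\langle\eta_t,s\rangle,\ \sum_t\langle\eta_t,\delta\rangle\Big)$$

is a finitely generated cone, and is therefore closed. Hence there is $\eta\ge0$ with

$$\sum_t\langle\eta_t,s\rangle=\lim\sum_t\langle\eta^\epsilon_t,s\rangle,\qquad\langle\eta_t,\delta\rangle=0,$$

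$$\bar\eta_t+\lambda_t\bar\rho_t=\eta_{t-1}P+[t=0]\,e_{x_0}.$$

Replace $\eta_t$ by $\eta_t+(\lambda_0+\cdots+\lambda_t)\rho_t$ for $0\le t<D$. By (13), this turns the last equation into (14) and changes no cost. Taking limits in (20) proves the lemma. Q.E.D.

For the reverse inequality, it is not enough to use the periodic policy defined by $\rho$. That policy may produce oscillations of period longer than $D$, and these would raise the upper limit. The next lemma removes them at no cost.

**Lemma 3:** Let $\rho$ satisfy (13), where $D=L$, or $D=D_0$ in Model A. For each $x$ with $\bar\rho_0(x)>0$ there is a flow from $x$, using only free pairs, for which the limits $u_t^x=\lim_j\bar y_{jD+t}$ exist. These flows can be chosen so that

(21) $\quad \sum_x\bar\rho_0(x)\,u^x_t\le\bar\rho_t,\qquad 0\le t<D.$

*Proof.* Let $\sigma$ be the periodic rule $\sigma_t(x)(a)=\rho_t(x,a)/\bar\rho_t(x)$. Let $M_t$ be its matrix of weights from the support of $\bar\rho_t$ to that of $\bar\rho_{t+1}$, so that $\bar\rho_tM_t=\bar\rho_{t+1}$. Put $Q=M_0\cdots M_{D-1}$.

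Since $\bar\rho_0Q=\bar\rho_0$, the matrix with $(z,x)$ entry $\bar\rho_0(x)Q(x,z)/\bar\rho_0(z)$ is stochastic. Its periods divide $L$, so $Q^{jL}$ converges to a matrix $Q_\infty$. The matrix

$$Q^*=\frac1L\sum_{i=0}^{L-1}Q_\infty Q^i$$

satisfies $\bar\rho_0Q^*=\bar\rho_0$.

Suppose that mass is handed to $\sigma$ at the state $x$, in amounts $w_l$ at the times $lD$, with

(22) $\quad \sum_{l\equiv i\ (\mathrm{mod}\ L)}w_l=1/L\quad\text{for every }i.$

Then the mass following $\sigma$ at time $jD$ is $\sum_{l\le j}w_le_xQ^{j-l}$, which tends to $e_xQ^*$.

It therefore suffices to show that, using only free pairs, a unit mass at $x$ can be treated in one of two ways. Either it is made to die out, or it is made to deliver amounts (22) while the undelivered mass dies out. In the first case $u^x_t=0$, and in the second $u^x_t=e_xQ^*M_0\cdots M_{t-1}$. Both choices are consistent with (21).

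*Case $D=L$.* Let $R=\sum_t\rho_t$, so that $\bar R=RP$. Consider the stationary rule $R(x,a)/\bar R(x)$, with weight matrix $M$ on the support of $\bar R$. The reversed matrix

$$\hat M(z,x)=\bar R(x)M(x,z)/\bar R(z)$$

is stochastic. If $x$ is transient for $\hat M$, then $M^k(x,z)\to0$ for all $z$. The stationary rule thus makes the mass die out.

Otherwise $x$ belongs to a recurrent class $C$ of $\hat M$, whose period $d\le n$ divides $D$. Let $\gamma$ be the stationary distribution of $\hat M$ on $C$, divided pointwise by $\bar R$. Then

$$\tilde M(x',z)=M(x',z)\gamma(z)/\gamma(x'),\qquad x',z\in C,$$

is an irreducible stochastic matrix of period $d$. A path in $C$ from $x$ to $x$ has the same weight under $M$ as under $\tilde M$.

Divide the unit mass into $L$ equal parts, numbered $0,\ldots,L-1$. Part $i$ follows the stationary rule until it is at $x$ at a time congruent to $iD$ modulo $LD$. It is then handed to $\sigma$. The possible return times to $x$ include all large multiples of $d$, and $d$ divides $D$. Hence, for the finite chain $\tilde M$ augmented by the time modulo $LD$, this stopping time is finite almost surely and has a geometric tail. This proves (22), and shows that the waiting mass in $C$ decays geometrically.

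Mass that leaves $C$ enters states that are transient for $\hat M$. It cannot return, because $C$ is closed for $\hat M$. The amounts leaving are summable and each dies out, so their total tends to zero.

*Case $D=D_0$ in Model A.* Now $M$ is stochastic and $\bar R$ is invariant for it. So $x$ is recurrent for $M$, and lies in a maximal end component. Use the uniform rule of that component as the waiting rule. Its period divides $D_0$ and no mass leaves the component, so the same argument gives (22). Q.E.D.

**Lemma 4:** Let $g(x_0)=0$, let $D$ be as in Lemma 3, and let $(\eta,\rho)$ satisfy (13) and (14). Then some flow from $x_0$ has

$$\limsup_jJ_{jD+t}\le c_t\quad\forall t.$$

*Proof.* Let $N_t$ denote the left side of the first equation in (14). Initially, mass at $x$ at a time congruent to $t$ is divided as follows. The fraction $\eta_t(x,a)/N_t(x)$ takes action $a$, and the fraction $[t=0]\bar\rho_0(x)/N_t(x)$ is released.

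Let $q_k$ be the mass in this first stage at time $k$, before division. By (14) and induction on $K$,

$$\sum_{k\le K,\ k\equiv t}q_k\le N_t.$$

In particular, no mass reaches a zero denominator, and $q_k\to0$. The first stage uses only pairs with $\delta=0$, and its total $s$-cost is at most $\sum_i\langle\eta_i,s\rangle$. The masses $r_j$ released at the times $jD$ satisfy $\sum_jr_j\le\bar\rho_0$.

Let each released mass follow the corresponding flow of Lemma 3. By dominated convergence and (21),

$$\lim_j\bar y_{jD+t}=\sum_x\Big(\sum_lr_l(x)\Big)u^x_t\le\bar\rho_t.$$

Since $\phi>0$, the claim follows from (17). Q.E.D.

**Proof of Propositions 1, 2 and 3.** Suppose first that $g(x_0)\neq0$. By (17), every policy has $J_k\ge kg(x_0)+v(x_0)$. The stationary policy with optimal average cost has $J_k=kg(x_0)+O(1)$. Since $\sum_kk\theta_k\to\infty$, both $f^*(x_0)$ and every $f^\lambda(x_0)$ are infinite with the sign of $g(x_0)$. The stationary policy is optimal.

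Now let $g(x_0)=0$, so that $J_k\ge v(x_0)$ for every flow. Lemmas 1 and 4, with (18), give

$$\limsup_{\epsilon\downarrow0}F^{\lambda,\epsilon}(x_0)\le V(\lambda).$$

By Lemma 2, $f^\lambda(x_0)$ exists and equals $V(\lambda)$. Applying (18) to an arbitrary policy of finite cost shows that $V(\lambda)\le f^*(x_0)$.

If (13) and (14) are infeasible, all these values are $+\infty$, and every policy is optimal. Otherwise, Lemma 4 and linear programming duality give

$$f^*(x_0)\le\min_{\eta,\rho}\max_tc_t=\max_\lambda V(\lambda)\le f^*(x_0).$$

This proves (9) and (16). Lemma 4, applied to a minimizer of (16), supplies an optimal policy. The claims about computation follow from the polynomial solvability of linear programs.

Finally, let $f^*$ be real valued. Then $g=0$ and $v\le f^\lambda\le f^*$. For small $\epsilon$, the limits in (7) are finite and satisfy

$$F^{\lambda,\epsilon}=\epsilon\lambda_0f_0+(1-\epsilon\lambda_0)T(F^{\lambda',\epsilon}).$$

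Continuity of $T$ gives (10). Hence $T^D(f^\lambda)=f^\lambda$ and $f^\lambda\le T(f^*)$. Choosing one maximizing $\lambda$ for each state completes the proof. Q.E.D.

**Proof of Proposition 4.** Take $g=0$ and $\delta=0$, and define $s$ and $\phi$ as before. Then (17) and Lemma 1 hold with the same proofs.

Let $\Sigma$ be the set of $c\in\mathbb R^D$ such that some flow from $x_0$ has $\limsup_jJ_{jD+t}\le c_t$ for all $t$. This set is nonempty and convex. By the minimax theorem,

$$f^*(x_0)=\inf_{c\in\Sigma}\max_tc_t=\max_\lambda\inf_{c\in\Sigma}\langle\lambda,c\rangle.$$

By (18), $\limsup_\epsilon F^{\lambda,\epsilon}(x_0)\le\inf_\Sigma\langle\lambda,c\rangle$. We must prove the opposite inequality for the lower limit.

Construct $\eta^\epsilon$ and $\rho^\epsilon$ as in Lemma 2. They are now finite measures on the compact set of pairs. A subsequence of $\rho^\epsilon$ converges weakly to some $\rho$ satisfying (13). By Carathéodory's theorem, we may replace $\eta^\epsilon_t$ and $\rho_t$ by finitely supported measures with the same marginals, $s$-costs and images under $P$.

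Use the first stage of Lemma 4 with (19) in place of (14). The total mass released at state $x$ and phase $t$ is then at most $\lambda_t\bar\rho^\epsilon_t(x)$. Treat the released mass as follows.

- The fraction $\min\{1,\bar\rho_t(x)/\bar\rho^\epsilon_t(x)\}$ follows $\sigma$ until the time is a multiple of $D$. The total arriving at such times is at most $\sum_t\lambda_t\bar\rho_0=\bar\rho_0$. It then follows the flows of Lemma 3.
- The remainder has total mass $o(1)$ as $\epsilon\downarrow0$. From each state it follows a fixed flow with bounded $J_k$, which exists because $f^*$ is finite.

Thus $\Sigma$ contains a vector with components

$$v(x_0)+\sum_i\langle\eta^\epsilon_i,s\rangle+\langle\bar\rho_t,\phi\rangle+o(1).$$

By (20), $\inf_\Sigma\langle\lambda,c\rangle\le\liminf_\epsilon F^{\lambda,\epsilon}(x_0)$. This proves (9), and the remaining conclusions follow as before. Q.E.D.

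**Proof of Proposition 5.** Membership in EXPTIME follows from Proposition 2, since $L\le n!$. For hardness, fix a language in EXPTIME and an input word $\omega$. The notation below is independent of the preceding proofs.

*Step 1: A piecewise linear iteration.* We construct a fixed rational $d\times d$ matrix $W$ and, in polynomial time, a rational vector $\zeta$ and a polynomially bounded integer $\nu$. They will be such that the iteration

(23) $\quad z_0=\zeta,\qquad z_{j+1}=(Wz_j)^+$

stays in $[0,1]^d$ and has the following property. If $\omega$ is accepted, the first coordinate $z_j^1$ is always zero. Otherwise $z^1_j>0$ for some $1\le j<2^\nu$.

We use the encoding of Siegelmann and Sontag [17]. Take a Turing machine for the language with a binary tape, and represent the tape as two stacks padded with zeros. Encode a stack $b_1b_2\ldots$ by $s=\sum_i(2b_i+1)4^{-i}$. Then:

- the top bit is $b_1=(4s-2)^+-(4s-3)^+$;
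- popping gives $4s-2b_1-1$;
- pushing a bit $b$ gives $(s+2b+1)/4$;
- the product of a bit $b$ and a number $s\in[0,1]$ is $(b+s-1)^+$.

Represent the control state by indicator bits. For each combination of control state and scanned symbol, compute the resulting configuration and multiply it by the indicator of that combination. The sum of these products is the next configuration. We keep halting configurations fixed.

One machine step is thus a fixed circuit of affine maps and positive parts, with bounded intermediate values. Arrange it in layers of the form $z\mapsto(W_iz)^+$. This is done by carrying a coordinate equal to 1, and by copying signed values as two nonnegative parts.

Let $W$ be the block cyclic matrix formed from the $W_i$. Let $\zeta$ hold the initial configuration in the first block and zeros elsewhere, with the first coordinate indicating the rejecting state. By homogeneity, we can scale $\zeta$ so that the orbit stays in $[0,1]^d$. The bound on the running time determines $\nu$.

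*Step 2: Linear constraints.* Let $N+1$ be the product of the first $\nu$ primes, so that $N\ge2^\nu-1$. Choose a rational $\beta\in(0,1/2]$ with $\beta\sum_{i,l}|W_{il}|\le1/4$. Let $e$ be the vector of ones, and let a prime denote transposition.

Consider variables

$$\xi_j=(z_j,w_j,c_j)\in[0,1]^d\times[0,2]^d\times[0,2d],\qquad 0\le j\le N,$$

subject, for $0\le j<N$, to

(24) $\quad z_{j+1}\ge Wz_j,\qquad w_j\le e+\beta W'w_{j+1},\qquad c_j=e'z_{j+1}+\beta c_{j+1},\qquad z^1_{j+1}=0,$

and to the boundary conditions

(25) $\quad z_0=\zeta,\qquad c_0=w_0'W\zeta,\qquad w_N=0,\qquad c_N=0.$

We claim that this system is feasible if and only if $\omega$ is accepted. The recursion for $c_j$, together with $z_0=\zeta$, $w_N=0$ and $c_N=0$, gives the telescoping identity

(26) $\quad \sum_{j<N}\beta^j\big[w_j'(z_{j+1}-Wz_j)+(e+\beta W'w_{j+1}-w_j)'z_{j+1}\big]=c_0-w_0'W\zeta.$

For a feasible solution the right side is zero. Every coordinatewise product on the left is nonnegative, and so vanishes. In each coordinate, the multipliers $w_j$ and $e+\beta W'w_{j+1}-w_j$ add up to at least $1/2$. Hence one of the inequalities $z_{j+1}\ge Wz_j$ and $z_{j+1}\ge0$ is tight in that coordinate. This forces (23), and the last condition in (24) shows that $\omega$ is accepted.

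Conversely, suppose that $\omega$ is accepted, and take the orbit (23). Define $w_j$ backwards from $w_N=0$. Let it equal $e+\beta W'w_{j+1}$ in the coordinates where $z_{j+1}>0$, and zero elsewhere. Define $c_j$ backwards from $c_N=0$ by (24). These variables lie in the stated ranges, and the left side of (26) vanishes. Thus (25) holds, and the claim is proved.

*Step 3: Periodic constraints.* The use of prime cycles to mark an exponentially long period goes back to [18]. Rescale the variables so that $\xi_j\in[0,1]^m$. Write (24) as a list of affine inequalities $G_i(\xi_j,\xi_{j+1})\le0$, and (25) as a list $\tilde G_i(\xi_N,\xi_0)\le0$. Let $B$ be a rational bound for all these functions on the cube.

For each prime $q$ among the first $\nu$, let $\chi_q(j)=1$ if $q$ divides $j+1$, and $\chi_q(j)=0$ otherwise. For all $j\ge0$, impose

(27) $\quad G_i(\xi_j,\xi_{j+1})-B\chi_q(j)\le0\quad\forall i,q,$

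(28) $\quad \tilde G_i(\xi_j,\xi_{j+1})-B\sum_q(1-\chi_q(j))\le0\quad\forall i.$

When $j\equiv N$ modulo $N+1$, the inequalities (27) are vacuous and (28) imposes the boundary conditions. For all other $j$, the inequalities (28) are vacuous and (27) imposes (24). A solution of (24) and (25), repeated periodically, therefore solves (27) and (28).

Conversely, suppose that a sequence in the cube satisfies (27) and (28) up to errors that tend to zero. Take a convergent subsequence of the windows

$$l(N+1)-1\le j\le(l+1)(N+1),\qquad l=1,2,\ldots$$

Each condition in (25) involves only one endpoint, so the limit yields a solution of (24) and (25).

The number $S$ of inequalities for each $j$ is polynomial. Write their left sides as

(29) $\quad \Gamma_\ell(j)=b_\ell+\sum_{i=1}^m\big(b_{\ell i}\xi^i_j+b'_{\ell i}\xi^i_{j+1}\big)+\sum_qb''_{\ell q}\chi_q(j),\qquad0\le\ell<S.$

*Step 4: The control problem.* The system consists of an initial state $x_0$ and $K=m+\nu$ components. Every state other than $x_0$ has a position $\ell\in\{0,\ldots,S+K-1\}$.

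- Register $i$, for $1\le i\le m$, has states $(i,\ell,\gamma,\gamma')$, where $\gamma$ and $\gamma'$ are bits.
- Clock $q$, for each of the $\nu$ primes, has states $(q,\ell,\tau)$, where $\tau$ is a residue modulo $q$.

The actions at $x_0$ lead to any register state with position 0, or to any clock state $(q,0,0)$. Thereafter the position advances cyclically at every step, and the other coordinates change only when it returns to 0. At that moment a clock replaces $\tau$ by $\tau+1$. A register replaces $(\gamma,\gamma')$ by $(\gamma',a)$, where $a\in\{0,1\}$ is the action chosen. All transitions are deterministic.

Put $\psi(x_0)=0$. For $\ell<S$ put

$$\psi(i,\ell,\gamma,\gamma')=b_\ell+K(b_{\ell i}\gamma+b'_{\ell i}\gamma'),$$

$$\psi(q,\ell,\tau)=b_\ell+Kb''_{\ell q}\,[\tau=q-1].$$

Assign one of the remaining $K$ positions to each component. At that position let $\psi=1-K$ in the assigned component, and $\psi=1$ in all the others. Let $f_0=0$, and let a move from $x$ to $z$ cost $\psi(z)-\psi(x)$. Then

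$$J_k=E\,\psi(x_k).$$

The probability of each component is fixed by the first control. The last $K$ positions show that a policy with $\limsup_kJ_k\le0$ must give every component probability at least $1/K$, and hence exactly $1/K$.

Consider any policy with these component probabilities. Let $\xi^i_j$ be the conditional probability, given register $i$, that $\gamma=1$ during the $j$th passage through the positions. The conditional probability that $\gamma'=1$ during that passage is $\xi^i_{j+1}$. Consequently

$$J_{1+j(S+K)+\ell}=\begin{cases}\Gamma_\ell(j),&\ell<S,\\0,&\ell\ge S.\end{cases}$$

Every sequence $\xi_j$ in the cube arises from such a policy, by choosing the successive bits with the prescribed means.

If $\omega$ is accepted, Steps 2 and 3 therefore give a policy of cost zero. If $f^*(x_0)\le0$, an optimal policy, which exists by Proposition 2, satisfies (27) and (28) up to errors tending to zero. So $\omega$ is accepted. The construction takes polynomial time, and this proves hardness in Model A.

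For Model B, choose a rational $C$ such that $\psi+C>0$. Give the move from $x$ to $z$ the weight $(\psi(z)+C)/(\psi(x)+C)$, and take $h=0$ and $f_0=1$. Then $J_k=1+E\,\psi(x_k)/C$, so $f^*(x_0)\le1$ if and only if $\omega$ is accepted. Q.E.D.
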